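# Lower Bounds for Choosing Stubborn Sets in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial order based reduction (POR) shrinks the search space of a planning task by expanding only a stubborn set of actions in each state. A state usually has several stubborn sets. In the SAC algorithm of Xu, Chen, Lu and Huang, the set is determined by a choice of landmark.

In this paper, we determine how hard it is to choose well. Deciding whether some choice leaves at most a given number of states, written in binary, is NEXP-complete. For tasks of size $N$ and every $\varepsilon>0$, the minimum is NEXP-hard to approximate within $2^{N^{1-\varepsilon}}$.

We then prove a lower bound that needs no complexity assumption. For some $\varepsilon>0$, consider any deterministic action-preserving method that computes its expansion set from the task and the current state in time $O(2^{N^\varepsilon})$. On infinitely many tasks, it keeps at least $2^{N^\varepsilon}$ times as many states as SAC with the best landmarks. Both results hold on tasks that are trivial to solve.

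## 1. Introduction

A planner that searches a state space can waste most of its effort on different orderings of the same actions. POR removes some of these orderings. Xu et al. [2011] adapted the stubborn sets of Valmari [1991] to planning. They showed that the resulting reductions are *action-preserving*: every plan survives in some permutation. They also proposed the stubborn action core (SAC) algorithm, and asked whether there are stronger POR algorithms.

Later work has refined the conditions under which a set is stubborn. Under each of these conditions, an algorithm must still choose among the admissible sets. The choice in one state determines which states are met later and which paths merge. This raises two questions.

1) How hard is it to make the choices that minimize the reduced state space? Planning itself is PSPACE-complete [Bäckström and Nebel 1995]. One might expect that a method allowed to call a planner could choose nearly optimally.

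2) Can an efficient method come close to the best choices? The method need not use stubborn sets, so it might compensate for poor choices by stronger pruning. The closest earlier lower bound [Herbreteau et al. 2025] assumes P ≠ NP, and compares an algorithm with the best possible reduction rather than with the best stubborn sets.

The main contribution of this paper is to answer both questions. The optimal choice is NEXP-complete, and it remains NEXP-hard to approximate within $2^{N^{1-\varepsilon}}$ (Theorem 1). No reduction at all is already within a factor of $2^N$, so the exponent $1-\varepsilon$ cannot be replaced by $1$. Unless PSPACE = NEXP, calling a planner does not help.

For the second question we give an unconditional bound (Theorem 2). There is a single polynomial-time constructible family of tasks on which every deterministic, state-based, action-preserving method with polynomial time per state loses a factor of $2^{N^{\Omega(1)}}$ against the best run of SAC. The family is indexed by binary strings, and the loss occurs for a third of the strings of every sufficiently large length.

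All our tasks are acyclic, have no dead ends, and have plans of length at most $N$. The only decision SAC faces in them is which of several processes to advance.

Section 2 gives the definitions. Section 3 introduces the tasks we use. Section 4 proves the NEXP-completeness result, and Section 5 proves the unconditional bound. We discuss related work in Section 6 and conclude in Section 7.

## 2. Background

**Definition 1.** A **SAS+ task** $\Pi$ consists of finite-domain variables, actions, an initial state $s_I$ and a goal. A state assigns a value to every variable. The goal is a partial assignment, and so are the precondition $pre(o)$ and the effect $\mathit{eff}(o)$ of an action $o$. The action is **applicable** in $s$ if $pre(o)\subseteq s$. Applying it overwrites $s$ with $\mathit{eff}(o)$. A **plan from $s$** is a path of actions from $s$ to a state containing the goal.

Two partial assignments **conflict** if they give some variable different values. We write $|\Pi|$ for the bit length of an encoding that lists all domains and actions. A task has at most $2^{|\Pi|}$ states.

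**Definition 2.** A **reduction** $E$ assigns to each state $s$ a set $E(s)$ of applicable actions. An **$E$-path** takes only actions of $E(s)$ in each state $s$. The set of states on $E$-paths from $s_I$ is $Reach(E)$, and $size(E)=|Reach(E)|$.

The reduction is **action-preserving at $s$** if every plan from $s$ has a permutation that is both a plan and an $E$-path from $s$. It is **action-preserving** if this holds at every non-goal state of $Reach(E)$.

Xu et al. require preservation at all non-goal states. Our lower bounds therefore apply to every method that is action-preserving in their sense.

**Definition 3 (Stubborn Set).** A set $T$ of actions is **stubborn** at a non-goal state $s$ if the following hold.

- A1) If $o\in T$, $o_1,\dots,o_k\notin T$, and $(o_1,\dots,o_k,o)$ is a prefix of a plan from $s$, then $(o,o_1,\dots,o_k)$ is a path from $s$ to the same state.
- A2) Every plan from $s$ contains an action of $T$.

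A **stubborn reduction** expands the applicable actions of some stubborn set in each non-goal state that it reaches. By convention, neither it nor SAC below prunes in goal states. Stubborn reductions are action-preserving [Xu et al. 2011, Theorem 1]: move the first action of the plan that lies in $T$ to the front, and use induction.

**Definition 4 (SAC).** In a non-goal state $s$, SAC chooses a goal variable $z$ that does not have its goal value. The **landmark** consists of the actions that require the current value of $z$ and assign $z$. SAC closes the landmark under two rules and expands the applicable members of the result.

- S1) For an inapplicable member $o$, add every $o'$ with $\mathit{eff}(o')\cap pre(o)\neq\emptyset$.
- S2) For an applicable member $o$, add every $o'$ whose effect conflicts with $\mathit{eff}(o)$. Also add every $o'$ whose precondition conflicts with $\mathit{eff}(o)$ and intersects $s$.

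This is the algorithm of Xu et al. with the landmark rule of their implementation. Its only freedom is the choice of $z$ in each state.

**Definition 5.** We write $sac(\Pi)$ for the minimum size of a reduction produced by SAC, and $stub(\Pi)$ for the minimum size of a stubborn reduction. We write $ap(\Pi)$ for the minimum size of any reduction that is action-preserving at $s_I$.

## 3. Stubborn Set Selection as Scheduling

We first describe a class of tasks on which the behavior of SAC is easy to characterize.

### 3.1 Process tasks

**Definition 6.** A **process task** has a set of processes and a set of shared Boolean variables called **flags**. A process $P$ has a list of $m_P$ instructions, a counter $pc_P\in\{0,\dots,m_P\}$ and some private bits. All variables are initially $0$. The goal is $pc_P=m_P$ for every $P$.

Each action of the $k$-th instruction of $P$ requires $pc_P=k-1$ and sets $pc_P=k$. There are two kinds of instructions.

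- A **toss** of a flag or private bit $z$ has two actions. The action with **coin** $1$ also sets $z=1$. The action with coin $0$ has no further effect.
- A **step** reads at most two private bits and has one action for each combination of their values. This action may assign private bits and set flags to $1$.

Flags appear in preconditions in only one way. A process may **wait for** a flag, called its **key**, in which case its first instruction requires the key to be $1$. A key is set by all actions of the last instruction of one process, its **gate**, and by no other action. Gates do not wait.

A process is **ready** if it is unfinished and its key, if any, is $1$. Let $T_P(s)$ be the set of actions of $P$ applicable in $s$. In a reachable state, this set is nonempty exactly when $P$ is ready. If an unfinished process is not ready, its gate is. Hence every maximal path from $s_I$ is a plan, and all these plans have length $m=\sum_P m_P\le|\Pi|$.

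A **coin vector** $\omega$ assigns a coin to every toss. A path from $s_I$ **follows** $\omega$ if it executes its tosses with these coins. Any such path can be extended to a plan that follows $\omega$. Permuting a plan does not change its coins.

A **register** is a block of flags, none of which is a key. To **scramble** it is to toss its flags one after another. To **fill** it is to set all its flags to $1$ in a single step.

For example, let one process scramble a register of length $\ell$ and another fill it. Running the first process first gives $2^{\ell+1}$ states. The other order gives $\ell+2$ states, because a full register does not record the coins tossed into it. All our constructions use this effect.

### 3.2 SAC on process tasks

**Lemma 1.** *Let $s$ be a reachable non-goal state of a process task. The sets that SAC can expand at $s$ are exactly the sets $T_P(s)$ with $P$ ready. Each of them is stubborn.*

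*Proof.* Suppose SAC chooses $pc_P$, where $P$ is unfinished. The landmark consists of the actions of the next instruction of $P$. Let $U$ contain all actions of $P$ and of its gate, if it has one.

Variables in preconditions of $U$ are assigned only by actions in $U$, so S1 does not leave $U$. An action in $U$ and an action outside $U$ have only flags in common, and actions mention flags only with value $1$. Thus S2 does not leave $U$ either.

If $P$ is ready, the applicable members of $U$ are those of $T_P(s)$, and they belong to the landmark. Otherwise its gate $Q$ is ready. Rule S1 then adds the last instruction of $Q$ and proceeds backwards to the next instruction of $Q$, so SAC expands $T_Q(s)$.

Now let $P$ be ready. Other processes cannot change the variables in its preconditions. Hence the first action of $P$ on any path from $s$ lies in $T_P(s)$. This proves A2, and shows that the actions $o_1,\dots,o_k$ in A1 belong to other processes. Executing $o$ before them changes only the variables of $P$ and sets some flags earlier. This falsifies none of their preconditions and leads to the same final state. ∎

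A **schedule** selects a ready process in every reachable non-goal state. By Lemma 1, the runs of SAC are exactly the schedules, and process tasks satisfy
$$ap(\Pi)\le stub(\Pi)\le sac(\Pi).\tag{1}$$

A schedule and a coin vector determine a plan. The reduced state space consists of the states on these plans. Consequently, if for every $\tau$ the state after $\tau$ actions takes at most $K$ values as the coins vary, then
$$sac(\Pi)\le(m+1)K.\tag{2}$$

## 4. The Complexity of the Best Choice

We now make a schedule play both roles in a two-player game. The players of such a game must not communicate, whereas a schedule sees the whole state. We will enforce the restriction through the count of states: answers that depend on the other player's question prevent paths from merging.

### 4.1 A consistency game

We use two published results.

**The PCP theorem for NEXP** [Babai et al. 1991; Arora et al. 1998; see Arora and Barak 2009, Chapter 11]. Every $\Lambda\in\mathrm{NEXP}$ has a polynomial-time verifier that uses polynomially many random bits and nonadaptively reads a constant number of bits of a proof. If $x\in\Lambda$, some proof is always accepted. If $x\notin\Lambda$, every proof is accepted with probability at most $1/2$.

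**The parallel repetition theorem** [Raz 1998]. For every $\eta>0$ and finite set $\Sigma$ there is $\kappa>0$ with the following property. If a two-player one-round game with answers in $\Sigma$ can be won with probability at most $1-\eta$, then $t$ independent copies played simultaneously can all be won with probability at most $2^{-\kappa t}$.

The next lemma puts them in the form we need. The distribution in it is used only in the analysis and need not be efficiently samplable.

**Lemma 2.** *For every $\Lambda\in\mathrm{NEXP}$ there are a finite set $\Sigma$, a polynomial $r=r(|x|)$ and a constant $\gamma>0$, with $1/\gamma$ an integer, such that the following holds. From $x$ one can compute in polynomial time a circuit $\varphi(u,v,a,b)$, where $u,v\in\{0,1\}^r$ and $a,b\in\Sigma$. There is also a distribution $\mu$ on pairs $(u,v)$ with uniform marginals. They satisfy:*

*(a) If $x\in\Lambda$, there is $f:\{0,1\}^r\to\Sigma$ such that $\varphi(u,v,f(u),f(v))$ holds for all $u,v$.*

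*(b) Suppose $x\notin\Lambda$. Draw $(u_1,v_1),\dots,(u_t,v_t)$ independently from $\mu$. Let $a_1,\dots,a_t$ be any functions of $\mathbf u=(u_1,\dots,u_t)$, and $b_1,\dots,b_t$ any functions of $\mathbf v=(v_1,\dots,v_t)$. Then the probability that $\varphi(u_i,v_i,a_i,b_i)$ fails for at most $3\gamma t$ indices $i$ is at most $2^{-3\gamma t}$.*

*For two given languages, the same $\Sigma$, $r$ and $\gamma$ can be used.*

*Proof.* On random string $u\in\{0,1\}^r$, let the verifier read positions $p_1(u),\dots,p_q(u)$. Put $\Sigma=\{0,1\}^q$. Let $\varphi(u,v,a,b)$ say that the verifier accepts the bits $a$ on $u$, and that the $j$-th bit of $a$ equals the $k$-th bit of $b$ whenever $p_j(u)=p_k(v)$. For (a), let $f(u)$ list the bits that $u$ reads in a proof that is always accepted.

To define $\mu$, choose $(u,j)$ uniformly. Then choose $(v,k)$ uniformly subject to $p_k(v)=p_j(u)$. The pair $(v,k)$ is uniform as well.

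Let $x\notin\Lambda$, and consider strategies $f,f'$ for one copy of the game. Form a random proof as follows. For each position $p$ that can be read, choose $(v,k)$ uniformly with $p_k(v)=p$, and write the $k$-th bit of $f'(v)$ at $p$.

Now choose $(u,j)$ uniformly and independently. The verifier rejects this proof on $u$ with probability at least $1/2$. In that case, either it rejects $f(u)$, or $f(u)$ differs from the proof in some position read. So with probability at least $1/(2q)$, it rejects $f(u)$ or the $j$-th bit of $f(u)$ differs from the proof at $p_j(u)$. If $(v,k)$ is the pair chosen for that position, then $(u,v)$ has distribution $\mu$, and in both cases $\varphi(u,v,f(u),f'(v))$ fails. The game is therefore won with probability at most $1-1/(2q)$.

Take $\kappa$ from the parallel repetition theorem. Choose $\gamma\le1/6$, with $1/\gamma$ an integer, so that $h(3\gamma)+3\gamma\le\kappa/2$, where $h$ is binary entropy. The event in (b) implies that some set of $t-\lfloor3\gamma t\rfloor\ge t/2$ copies is won entirely. There are at most $2^{h(3\gamma)t}$ such sets. Each is won with probability at most $2^{-\kappa t/2}$, as we see by conditioning on the questions outside it. This proves (b).

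For two languages, first give the verifiers the same $q$ and $r$ by adding unused queries and random bits. ∎

### 4.2 The task

Fix $\varphi$ and a positive integer $t$, and put
$$\ell=(r+2)/\gamma,\qquad M=2t(r+\ell).$$
Below, $i$ ranges over the **coordinates** $1,\dots,t$, and $a,b$ range over $\Sigma$.

**Definition 7.** The process task $\Pi(\varphi,t)$ has no keys. It has the following disjoint registers:

- $D^A_{i,a}$, $D^B_{i,b}$ and $C_{i,a,b}$, each of length $\ell$;
- $R^A_i$ and $R^B_i$, each of length $2\ell$;
- $W_1$ and $W_2$, each of length $t(r+\ell)$.

Process $A_{i,a}$ scrambles $D^A_{i,a}$. Then, in one step, it fills $R^A_i$ and every $C_{i,a',b'}$ with $a'\ne a$.

Process $B_{i,b}$ scrambles $D^B_{i,b}$. Then, in one step, it fills $R^B_i$ and every $C_{i,a',b'}$ with $b'\ne b$.

The remaining process is the **controller**. Its private bits are $\mathbf u,\mathbf v\in(\{0,1\}^r)^t$ and work bits for evaluating circuits one Boolean operation at a time. It runs this program.

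1. Toss the bits of $\mathbf u$.
2. Scramble all $R^A_i$, and scramble $W_1$. *(Checkpoint 1)*
3. Fill $W_1$. Toss the bits of $\mathbf v$.
4. Scramble all $R^B_i$. For each $i,a,b$: evaluate $\varphi(u_i,v_i,a,b)$, fill $C_{i,a,b}$ if it is true, and then scramble $C_{i,a,b}$ in either case. *(Checkpoint 2)*
5. In one step, reset $\mathbf u$ and the work bits to $0$, and fill all $D^A_{i,a}$, $R^A_i$ and $C_{i,a,b}$.
6. Scramble $W_2$. *(Checkpoint 3)*
7. In one step, fill all registers.

A state is **at a checkpoint** if the controller has just completed the marked line.

Intuitively, finishing $A_{i,a}$ early gives the answer $a$ to question $u_i$. Giving no answer leaves the coins of $R_i^A$ in the state. Giving two answers leaves the coins of an extra $D$ register. Giving inconsistent answers leaves the coins of a $C$ register. Each of these multiplies the number of states by at least $2^\ell$. At checkpoint 1 the questions $\mathbf v$ have not been drawn, and at checkpoint 3 the questions $\mathbf u$ have been erased.

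With $n=|x|$, the number of instructions and the total number of assignments in all actions are at most $t\cdot\mathrm{poly}(n)$. The task can be constructed in time polynomial in $t$ and $n$.

### 4.3 A small reduction for positive instances

**Lemma 3.** *If $x\in\Lambda$, there is a schedule for $\Pi(\varphi,t)$ under which, for every $\tau$, the state after $\tau$ actions takes at most $2^M$ values.*

*Proof.* Take $f$ from Lemma 2(a). Call $A_{i,f(u_i)}$ and $B_{i,f(v_i)}$ the chosen processes. The schedule advances the controller, with four exceptions:

- after line 1 it finishes the chosen $A$ processes;
- after line 3 it finishes the chosen $B$ processes;
- after line 5 it finishes all other $A$ processes;
- after line 7 it finishes all other $B$ processes.

In each group it advances the first unfinished process in a fixed order. This rule depends only on the current state. All $A$ and $B$ processes have the same length, so the controller executes each instruction at a time that does not depend on the coins.

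Every $R$ register is full before it is scrambled. So is the $D$ register of every process that is not chosen. The same holds for $C_{i,a,b}$: a chosen process fills it unless $(a,b)=(f(u_i),f(v_i))$, and in that case the controller fills it. The coins tossed into these registers never affect the state. We now distinguish three periods.

Before $W_1$ is filled, the state is determined by $\tau$, $\mathbf u$, the coins of the chosen $A$ processes and the coins of $W_1$. Apart from $\tau$, these are $tr+t\ell+t(r+\ell)=M$ bits.

From then until all $A$ processes have finished, it is determined by $\tau$, $\mathbf u$, $\mathbf v$ and the coins of the $2t$ chosen processes. These are $2tr+2t\ell=M$ bits.

Afterwards, $\mathbf u$ and the work bits are $0$, all $A$ counters are final, and $W_1$ and all $D^A$, $R^A$ and $C$ registers are full. The state is determined by $\tau$, $\mathbf v$, the coins of the chosen $B$ processes and the coins of $W_2$. These are again $M$ bits. ∎

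### 4.4 A lower bound for negative instances

We now allow arbitrary interleavings, including ones chosen with knowledge of all future coins.

For a state $s$, let $\alpha_i(s)$ be the set of $a$ for which $A_{i,a}$ has finished. The **$A$-part** of coordinate $i$ consists of the registers $D^A_{i,a}$ with $a\in\alpha_i(s)$. If $\alpha_i(s)$ is empty, it consists of $R^A_i$ instead. Define $\beta_i(s)$ and the **$B$-part** in the same way. A part has $\ell$ bits if the corresponding set is a singleton, and at least $2\ell$ bits otherwise.

**Definition 8.** The **exposed** bits and the **regular** coordinates of a checkpoint state are as follows.

- At checkpoint 1, the exposed bits are $\mathbf u$, $W_1$ and all $A$-parts. Coordinate $i$ is regular if $|\alpha_i|=1$.
- At checkpoint 2, they are $\mathbf u$, $\mathbf v$, all $A$-parts and all $B$-parts. In addition, $C_{i,a,b}$ is exposed if $\alpha_i=\{a\}$, $\beta_i=\{b\}$ and $\varphi(u_i,v_i,a,b)$ is false. Coordinate $i$ is regular if $\alpha_i=\{a\}$ and $\beta_i=\{b\}$ for a pair with $\varphi(u_i,v_i,a,b)$ true.
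- At checkpoint 3, they are $\mathbf v$, $W_2$ and all $B$-parts. Coordinate $i$ is regular if $|\beta_i|=1$.

Every exposed bit is the target of exactly one toss. A coin vector **agrees** with the state if each exposed bit equals its coin.

On a path that reaches a checkpoint state, each bit exposed there has been tossed and has been neither filled nor reset. Hence $\omega$ agrees with every checkpoint state on a path that follows $\omega$. Adding the register lengths shows that a checkpoint state with $k$ irregular coordinates exposes at least $M+k\ell$ bits.

Write a coin vector as $\omega=(\mathbf u,\mathbf v,\xi)$. Let $\nu$ be the distribution in which the pairs $(u_i,v_i)$ are drawn independently from $\mu$, and the remaining coins $\xi$ are uniform and independent. Each of $\mathbf u$ and $\mathbf v$ is uniform on its own. For a fixed state $s$ with $k$ irregular coordinates we therefore have
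$$\Pr_{\omega\sim\nu}[\omega\text{ agrees with }s]\le\begin{cases}2^{-M-k\ell}&\text{at checkpoints 1 and 3},\\ 2^{tr-M-k\ell}&\text{at checkpoint 2}.\end{cases}\tag{3}$$

**Definition 9.** A set $H$ of states **carries** $\omega$ if some path from $s_I$ follows $\omega$ and visits a state of $H$ at each of the three checkpoints.

**Lemma 4.** *Let $x\notin\Lambda$ and $\gamma t\ge12$. If $H$ carries $\omega\sim\nu$ with probability at least $1/4$, then $|H|>2^{M+\gamma t}$.*

*Proof.* Put $K=2^{\gamma t}$ and suppose $|H|\le2^MK$. We exclude two events.

The first is that $\omega$ agrees with a checkpoint state of $H$ that has more than $\gamma t$ irregular coordinates. By (3) and $\gamma\ell=r+2$, its probability is at most
$$2^MK\cdot2^{tr-M-\gamma\ell t}=2^{\gamma t-2t}\le 1/16.$$

For the second, let $H_1$ and $H_3$ be the sets of states of $H$ at checkpoints 1 and 3 that agree with $\omega$. By (3), the expectation of $|H_1|+|H_3|$ is at most $K$. By Markov's inequality, this sum exceeds $16K$ with probability at most $1/16$.

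Call $\omega$ good if $H$ carries it and neither event occurs. This has probability at least $1/8$.

The set $H_1$ depends only on $(\mathbf u,\xi)$, and $H_3$ depends only on $(\mathbf v,\xi)$. Two players who share the random string $\xi$ can thus play as follows. The first picks a uniformly random $s\in H_1$ and answers, in coordinate $i$, with the element of $\alpha_i(s)$ if that set is a singleton. The second independently picks a state in $H_3$ and uses $\beta_i$. All answers not determined in this way are a fixed element of $\Sigma$.

Let $\omega$ be good, and let $s_1,s_2,s_3\in H$ be checkpoint states on a path as in Definition 9. The players pick $s_1$ and $s_3$ with probability at least $(16K)^{-2}$. All but at most $3\gamma t$ coordinates are regular in all three states. Finished processes stay finished, so
$$\alpha_i(s_1)\subseteq\alpha_i(s_2),\qquad\beta_i(s_2)\subseteq\beta_i(s_3).$$
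In a coordinate that is regular in all three states, these sets are singletons and both inclusions are equalities. Regularity at $s_2$ then says that the two answers satisfy $\varphi$.

The players therefore fail in at most $3\gamma t$ coordinates with probability at least
$$\tfrac18(16K)^{-2}=2^{-11-2\gamma t}>2^{-3\gamma t}.$$
The string $\xi$ and their private randomness are independent of the questions. Fixing the best values of these gives deterministic strategies that contradict Lemma 2(b). ∎

### 4.5 The complexity result

**Theorem 1.** *For every $\varepsilon>0$, given a process task $\Pi$ and a binary integer $S$, it is NEXP-hard to distinguish*
$$sac(\Pi)\le S\qquad\text{from}\qquad ap(\Pi)>2^{|\Pi|^{1-\varepsilon}}S.$$
*For SAS+ tasks, deciding $sac(\Pi)\le S$ and deciding $stub(\Pi)\le S$ are both NEXP-complete.*

*Proof.* Let $\Lambda$ be NEXP-complete. Given $x$ of length $n$, take $t=n^d$ for a constant $d$, and put $\Pi=\Pi(\varphi,t)$ and $S=(m+1)2^M$. It suffices to consider large $n$.

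If $x\in\Lambda$, Lemma 3 and (2) give $sac(\Pi)\le S$. Suppose $x\notin\Lambda$, and let $E$ be action-preserving at $s_I$. For every $\omega$, some plan that follows $\omega$ is an $E$-path. Thus $Reach(E)$ carries every $\omega$, and Lemma 4 gives $ap(\Pi)>2^{M+\gamma t}$.

There is a constant $c$, independent of $d$, such that $m\le|\Pi|\le n^{d+c}$ for large $n$. Choose $d$ with $(d+c)(1-\varepsilon)<d$. Then $2^{\gamma t}/(m+1)\ge2^{|\Pi|^{1-\varepsilon}}$ for large $n$. This proves the first claim. By (1), both decision problems are NEXP-hard.

For membership, guess a goal variable or a set $T$ for every state, and count the reachable states. It remains to verify in exponential time that $T$ is stubborn at $s$. Condition A2 is a reachability test without the actions of $T$.

For A1, fix $o\in T$. Let $w$ range over the paths from $s$ that avoid $T$. Compute by graph search all pairs consisting of the state after $w$ and the state after $(o,w)$, with a special symbol if the latter path is invalid. Whenever $o$ leads from the first component to a state that has a plan, check that this state equals the second component. ∎

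**Corollary 1.** *Suppose a deterministic algorithm computes $E(s)$ from $\Pi$ and $s$. Suppose that for some $\varepsilon>0$, on every process task, $E$ is action-preserving at $s_I$ and $size(E)\le2^{|\Pi|^{1-\varepsilon}}sac(\Pi)$. If the algorithm uses polynomial space, then PSPACE = NEXP. If it uses exponential time, then EXP = NEXP.*

*Proof.* For the tasks above and large $n$, we have $x\in\Lambda$ exactly when $size(E)\le2^{M+\gamma t}$. We can compute $size(E)$ by testing each state for reachability. This takes polynomial space in the first case, by Savitch's theorem, and exponential time in the second. ∎

The first case includes methods that call a planner or a perfect heuristic. The second includes methods that build the entire state space and spend time polynomial in its size.

## 5. An Unconditional Lower Bound

Theorem 1 alone does not rule out an efficient method unconditionally. A method may be fast in each state while its reduced graph is far too large to count. We therefore build a task in which a good reduction reveals the answer to a hard question near the initial state.

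### 5.1 Two competing copies

We begin with a standard diagonalization.

**Lemma 5.** *There is $\Lambda\in\mathrm{EXP}$ such that every deterministic algorithm running in time $2^{O(n)}$ decides $\Lambda$ wrongly on at least a third of the strings of each sufficiently large length $n$.*

*Proof.* Let $k$ be the power of two with $n/2<k\le n$. Divide $\{0,1\}^n$ into consecutive blocks of $k$ strings. On the strings of a block, run each of the first $n$ Turing machines for $2^{n^2}$ steps. This gives $n$ acceptance patterns in $\{0,1\}^k$.

By Hoeffding's inequality, a random pattern differs from a given one in fewer than $k/3$ positions with probability at most $e^{-k/18}$. For large $n$, some pattern therefore differs from each of the $n$ patterns in at least $k/3$ positions. Define $\Lambda$ on the block by the first such pattern, or by the zero pattern if none exists. This language is decidable in time $2^{O(n^2)}$ and has the required property. ∎

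Fix this language. Both $\Lambda_1=\Lambda$ and its complement $\Lambda_0$ belong to NEXP. For a string $x$ of length $n$, Lemma 2 gives circuits $\varphi_0,\varphi_1$ with common $\Sigma$, $r$ and $\gamma$. Put $t=2n/\gamma$. Let $j^*$ be the index with $x\in\Lambda_{j^*}$.

**Definition 10.** The task $\Pi_x$ consists of disjoint copies of $\Pi(\varphi_0,t)$ and $\Pi(\varphi_1,t)$, with two changes.

- Each copy $j$ receives a gate. The gate scrambles a new register $G_j$ of length $n$ and then sets a key. All processes of copy $j$ wait for this key.
- Line 7 of either controller fills all registers of both copies, as well as $G_0$ and $G_1$.

Once one copy has finished, the other becomes cheap. A good reduction should therefore start with copy $j^*$. If it opens the other gate and then turns back, it carries $n$ unnecessary coins through copy $j^*$.

**Lemma 6.** *If $m$ is the plan length of $\Pi_x$, then $sac(\Pi_x)\le(m+1)2^{M+n}$.*

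*Proof.* Run gate $j^*$, then copy $j^*$ under the schedule of Lemma 3, then the other gate, and then the remaining processes in a fixed order.

Until copy $j^*$ has finished, the state at a given time takes at most $2^{M+n}$ values, where the factor $2^n$ accounts for $G_{j^*}$. Afterwards all registers are full. The state at a given time is then determined by $\mathbf v$ of the first controller and by $\mathbf u,\mathbf v$ of the second. These are $3tr\le M$ bits. Now apply (2). ∎

### 5.2 The vote of a reduction

Let $E$ be an action-preserving reduction of $\Pi_x$. Call a state of $Reach(E)$ **early** if both keys are $0$. Only the gates have moved in such a state, and each has tossed a prefix of its register. There are fewer than $4^{n+1}$ early states.

A **$j$-exit** is an $E$-successor of an early state in which key $j$ is $1$. It records all coins of gate $j$ and a prefix of the coins of the other gate. A pair $(g_0,g_1)\in\{0,1\}^n\times\{0,1\}^n$ is **$j$-covered** if it extends the coins recorded in some $j$-exit.

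Every pair is $0$-covered or $1$-covered. Indeed, some plan with these gate coins is an $E$-path, and its first state that is not early is an exit.

**Definition 11.** The **vote** of $E$ is the least $j$ such that at least half of all pairs are $j$-covered.

**Lemma 7.** *Let $n\ge6$. If the vote of $E$ is not $j^*$, then $size(E)\ge2^{M+2n-2}$.*

*Proof.* Let $j\ne j^*$ be the vote, and let $H=Reach(E)$. Draw the gate coins uniformly. Independently, draw the coins of each copy from its distribution $\nu$.

With probability at least $1/2$, the gate coins are $j$-covered. In that case, fix a matching $j$-exit and a plan from it that uses the remaining coins as drawn. Since $E$ is action-preserving at the exit, we may take this plan to be an $E$-path. Prefix it with an $E$-path from $s_I$ to the exit. The resulting plan follows all the drawn coins and stays in $H$. On it, gate $j$ finishes before either controller moves.

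One controller executes line 7 before the other. Hence at least one of the following two events has probability at least $1/4$.

*a) The gate coins are $j$-covered, and controller $j$ executes line 7 first.* Before that action, the variables of copy $j$ are written only by its own processes. Restricting this prefix of the plan to copy $j$ gives a path of $\Pi(\varphi_j,t)$ through all three checkpoints. Thus the projection of $H$ to the variables of copy $j$ carries the coins of that copy with probability at least $1/4$. Since $x\notin\Lambda_j$, Lemma 4 gives $|H|>2^{M+\gamma t}=2^{M+2n}$.

*b) The gate coins are $j$-covered, and controller $j^*$ executes line 7 first.* Consider a state of the plan at checkpoint 1 of this controller. Both gates have finished, and neither controller has executed line 7. So the exposed bits of copy $j^*$ equal their coins, and so do all $2n$ bits of $G_0$ and $G_1$. By (3) and independence, a fixed state of $H$ at this checkpoint has this property with probability at most $2^{-M-2n}$. Therefore $|H|\,2^{-M-2n}\ge1/4$. ∎

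### 5.3 The lower bound

**Theorem 2.** *The tasks $\Pi_x$ are computable from $x$ in polynomial time, and there is $\varepsilon>0$ with the following property. Let a deterministic algorithm compute $E(s)$ from $\Pi$ and $s$ in time $O(2^{|\Pi|^\varepsilon})$, and suppose its reduction of every $\Pi_x$ is action-preserving. Then, for every sufficiently large $n$ and at least a third of all $x\in\{0,1\}^n$, its reduction $E$ of $\Pi_x$ satisfies*
$$size(E)\ge2^{|\Pi_x|^{\varepsilon}}\,sac(\Pi_x).$$

*Proof.* Since $t=O(n)$, the construction takes polynomial time. Choose $c$ with $|\Pi_x|\le n^c$ for large $n$, and put $\varepsilon=1/(2c)$.

Given $x$, we can compute the vote as follows. Construct $\Pi_x$, explore its early states by calling the algorithm, list the exits, and count the covered pairs. There are fewer than $4^{n+1}$ calls, each taking time $O(2^{\sqrt n})$. The whole computation takes time $2^{O(n)}$.

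The index $j^*$ is $1$ exactly when $x\in\Lambda$. By Lemma 5, the vote differs from $j^*$ for at least a third of the strings of each large length. For these strings, Lemmas 6 and 7 give
$$\frac{size(E)}{sac(\Pi_x)}\ge\frac{2^{n-2}}{m+1}\ge2^{\sqrt n}\ge2^{|\Pi_x|^\varepsilon}$$
once $n$ is large enough. ∎

Deterministic preprocessing within the same time bound is covered, since it can be repeated in each call. In particular, the theorem applies to every deterministic polynomial-time method that prunes on the basis of the current state and precomputed information while preserving actions. This is the kind of method that Xu et al. consider in their theory.

## 6. Related Work

### 6.1 Stubborn sets and their selection

Wehrle and Helmert [2012] related POR methods for planning to those for verification. Alkhazraji et al. [2012] developed strong stubborn sets for planning, and Sievers and Wehrle [2021] studied weak variants. For a ready process, the set $U$ in the proof of Lemma 1 contains a landmark, all achievers of its members' preconditions, and all actions that interfere with an applicable member. It is thus a strong stubborn set. Our lower bounds consequently also hold against the best choice of strong stubborn sets.

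Valmari and Hansen [2011] investigated the different choices made in a stubborn set method and the senses in which they can be optimal. Wehrle and Helmert [2014] compared selection strategies in planning. Theorem 1 determines the complexity of making the choices optimally across all states. Theorem 2 limits every deterministic polynomial-time, state-based strategy for choosing action-preserving sets.

### 6.2 Hardness of optimal reduction

NP-hardness of optimal reduction goes back to Peled [1993]. The closest work is that of Herbreteau, Larroze-Jardiné and Walukiewicz [2025]. They show that no stateful POR algorithm is polynomially close to optimal unless P = NP, even for acyclic programs.

Our results go further in three respects. Theorem 2 is unconditional. Theorem 1 gives completeness for NEXP. The benchmark in both is a reduction that an existing algorithm can produce, although the competing method may use arbitrary permutations of actions.

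Their result is not implied by ours. It concerns a different model, and its gap is superpolynomial in the optimum. In our tasks, the optimum is itself exponential and is larger than the factor lost.

### 6.3 Proof techniques

Lemma 2 combines the PCP and parallel repetition theorems with the familiar consistency test between local views of a proof [Fortnow et al. 1994; Feige et al. 1996]. Turning short lists of answers into a randomized strategy, as in Lemma 4, is standard for covering problems [Lund and Yannakakis 1994; Kortsarz 2001]. The ingredients introduced here are the representation of these lists by the states of a reduced graph, and the gates that make a good reduction disclose its answer early.

## 7. Conclusions and Future Work

The stubborn set theory tells us which actions may safely be pruned. We showed that using this freedom optimally is NEXP-complete, even on tasks where any maximal action sequence is a plan. We also showed, without assumptions, that every deterministic, state-based, action-preserving method with polynomial time per state is sometimes worse by a factor of $2^{N^{\Omega(1)}}$ than SAC with the right landmarks. Stronger pruning conditions within this class cannot remove that gap.

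The bounds rely on action preservation. They do not apply to methods that need to retain only one optimal plan. Our tasks also let independent actions write the same value to a shared flag, which is standard in planning but is treated as a dependency by some model checkers.

Three questions remain. Can the shared flags be avoided? Can the unconditional factor be raised to $2^{\Omega(N)}$? Is there an unconditional loss that exceeds every polynomial in $sac(\Pi)$?
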